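# Order-Optimal Error Bounds for $\ell_1-\ell_2$-minimization with Cumulative Coherence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to absolute constants, the worst-case error of $\ell_1-\ell_2$-minimization over matrices with unit columns and cumulative coherence $\mu_1(2s-1)\le 1-\gamma$, for all $s\ge2$ and $0<\gamma<1$. The best coefficients of the noise level and of the $\ell_1$-tail of the signal have the orders
$$\min\{\gamma^{-1},\ \sqrt s\,\gamma^{-3/4}\}\qquad\text{and}\qquad \sqrt{1-\gamma}\,\min\{(\sqrt s\,\gamma)^{-1},\ \sqrt s\,\gamma^{-1/2}\}.$$
For fixed $s$ and $\gamma\to0$ they grow with exponents $3/4$ and $1/2$, while both exponents equal $1$ for $\ell_1$-minimization. In a range of small coherence that contains the hypothesis of Theorem 1 of Xie, Zhang and Xie, the best noise coefficient is exactly $2/\sqrt\gamma$.

**Keywords:** $\ell_1-\ell_2$-minimization, Cumulative Coherence, Compressed Sensing, Stable Recovery, Worst-case Error.

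## 1 Introduction

Compressed sensing seeks a nearly sparse vector $x\in\mathbb R^n$ from data $y$ with $\|y-Ax\|_2\le\epsilon$, where $A\in\mathbb R^{m\times n}$ and $m<n$. We consider the model
$$\min_{z\in\mathbb R^n}F(z):=\|z\|_1-\alpha\|z\|_2\qquad\text{subject to}\qquad\|y-Az\|_2\le\epsilon, \tag{1}$$
with $0\le\alpha\le1$. Our subject is $\ell_1-\ell_2$-minimization [10], the case $\alpha=1$. We keep the parameter in order to compare it with $\ell_1$-minimization, the case $\alpha=0$. A recovery guarantee for a global minimizer $\bar x$ has the form
$$\|\bar x-x\|_2\le C_1\epsilon+C_2\|x_{-\max(s)}\|_1. \tag{2}$$

For $\ell_1$-minimization, Tropp [7] proved exact recovery when $\mu_1(s-1)+\mu_1(s)<1$. Li and Chen [5] proved (2) when $\mu_1(s-1)+\mu_1(2s-1)<1$. Cai, Wang and Xu [1] proved stable recovery when the mutual coherence is below the sharp threshold $1/(2s-1)$.

For $\ell_1-\ell_2$-minimization, Tran and Webster [6] showed that the null space property of $\ell_1$ suffices for exact recovery. Wen et al. [8] proved stable recovery for mutual coherence below $1/(3s)$. Xie, Zhang and Xie [9, Theorem 1] proved (2) under
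$$\mu_1(3s-1)+R^2\mu_1(2s-1)<1-R^2,\qquad R=\frac{\sqrt s+1}{\sqrt{2s}-1}. \tag{3}$$

This paper asks how small $C_1$ and $C_2$ can be. Throughout, $s\ge2$, $n\ge 2s$, the columns of $A$ are unit vectors, and
$$\mu_1(2s-1)\le\delta\quad\text{for some }\delta\in(0,1). \tag{4}$$
This is weaker than both hypotheses in [9] (Remark 1), and $\delta=1$ cannot be allowed (Section 2). Put
$$\gamma=1-\delta,\qquad \mu=\frac{\delta}{2s-1},\qquad \Gamma=\max\Big\{\gamma,\ \frac{\alpha\sqrt\gamma}{s}\Big\}.$$

Our main contribution is that the best coefficients in (2) have the orders $1/\sqrt{\gamma\Gamma}$ and $\sqrt\mu/\Gamma$, uniformly in $s$, $\delta$ and $\alpha$ (Theorems 1 and 3). Consequently, when $\gamma\ll s^{-2}$, the worst-case error of $\ell_1-\ell_2$-minimization is of smaller order than that of $\ell_1$-minimization. When $6s\mu\le(1-\alpha/\sqrt s)^2$, which covers (3), we also find the best $C_1$ exactly (Theorems 2 and 3).

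Section 2 contains the lemmas, Section 3 the theorems, and Section 4 the conclusion.

**Notations:** $[n]=\{1,\dots,n\}$. The vector $v_I$ agrees with $v$ on $I$ and vanishes elsewhere, and $\mathbf 1_I$ is the indicator vector of $I$. The set $S$ indexes $s$ largest entries of $x$ in absolute value, and $T$ is its complement. We write $x_{-\max(s)}=x_T$ and $\sigma=\|x_T\|_1$. The symbol $\asymp$ denotes equality up to positive absolute factors.

## 2 Preliminary

**Definition 1 ([7])** For a matrix with unit columns $A_1,\dots,A_n$ and $k\in[n-1]$, the cumulative coherence is
$$\mu_1(k)=\max_{i}\ \max_{|I|=k,\ i\notin I}\ \sum_{j\in I}|\langle A_i,A_j\rangle|.$$

A *simplex matrix* of size $M$ has $M$ unit columns in $\mathbb R^{M-1}$ with pairwise inner products $-1/(M-1)$. Its kernel is spanned by the all-ones vector, and the nonzero eigenvalues of its Gram matrix equal $M/(M-1)$. For $M=2s$ it has $\mu_1(2s-1)=1$ and maps two different $s$-sparse vectors to the same data (compare [1]). So (2) cannot hold for $\delta=1$.

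**Lemma 1 ([4, Theorem 5.3])** *Under (4), every $2s$-sparse vector $v$ satisfies $\gamma\|v\|_2^2\le\|Av\|_2^2\le(1+\delta)\|v\|_2^2$.*

For $h\in\mathbb R^n$ and a level $t>0$, we split $h=c+u$ into a clipped part and a soft-thresholded part:
$$c_i=\operatorname{sgn}(h_i)\min\{|h_i|,t\},\qquad u=h-c,\qquad V=\sum_i|c_i|(t-|c_i|).$$
The ratio $\|c\|_1/t$ is continuous in $t$. It tends to the number of nonzero entries of $h$ as $t\to0$, and to $0$ as $t\to\infty$.

The next lemma starts from a row-wise relative of the $\ell_1$–$\ell_\infty$ estimate in [5, Lemma 2.3]. Inequality (7) is an analogue of the mutual coherence estimate in [3].

**Lemma 2** *Assume (4). Let $L\ge2s$ be real, with $\|c\|_1\le Lt$ and $\gamma_L:=1-\mu(L-1)>0$. Then*
$$\|Ah\|_2^2\ge4\gamma_Lt\|u\|_1, \tag{5}$$
$$\|Ah\|_2^2\ge\gamma_L(\|h\|_2^2-\|c\|_2^2)+\|Ac\|_2^2, \tag{6}$$
$$\|Ac\|_2^2\ge(1+\mu)\|c\|_2^2-\mu L^2t^2, \tag{7}$$
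$$\|h\|_2^2\le\|Ah\|_2^2/\gamma_L+\mu L^2t^2. \tag{8}$$
*For $L=2s$ we have $\gamma_L=\gamma$.*

**Proof:** Fix $i$, put $e_j=|\langle A_i,A_j\rangle|$ for $j\ne i$, and let $e$ be the $(2s-1)$th largest of these numbers. By (4), $e\le\mu$ and $\sum_{j\ne i}(e_j-e)_+\le(2s-1)(\mu-e)$. Since $(2s-1)t\le Lt-|c_i|$,
$$\sum_{j\ne i}e_j|c_j|\le(2s-1)(\mu-e)t+e(Lt-|c_i|)\le\mu(Lt-|c_i|). \tag{9}$$
Multiplying by $|c_i|$ and summing over $i$ gives (7).

On the support of $u$ we have $c_i=t\operatorname{sgn}(u_i)$. Hence (9) gives
$$\langle Au,Ac\rangle\ge\gamma_Lt\|u\|_1=\gamma_L\langle u,c\rangle.$$
Now (5) follows from $\|Au+Ac\|_2^2\ge4\langle Au,Ac\rangle$.

By (9), the Gram matrix restricted to the support of $u$ has off-diagonal absolute row sums at most $\mu(L-1)$. Gershgorin's theorem gives $\|Au\|_2^2\ge\gamma_L\|u\|_2^2$, and expanding $\|Au+Ac\|_2^2$ gives (6). Finally, inserting $\|Ac\|_2^2\ge\gamma_L\|Ac\|_2^2\ge\gamma_L(\|c\|_2^2-\mu L^2t^2)$ in (6) gives (8). □

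**Lemma 3** *Assume (4). If $\|c\|_1=2st$, then $\|Ah\|_2\ge\sqrt{2s\gamma}\,t-2V/t$.*

**Proof:** Let $I$ index $2s$ largest entries of $c$ in absolute value, and let $\rho=\min_{i\in I}|c_i|>0$. Put
$$D=\sum_{i\notin I}|c_i|=\sum_{i\in I}(t-|c_i|).$$
Then $V\ge\rho D+(t-\rho)D=tD$. The vector $\xi=t\operatorname{sgn}(c_I)$ satisfies $\|A(c-\xi)\|_2\le\|c-\xi\|_1=2D$, and Lemma 1 gives $\|A\xi\|_2\ge\sqrt{2s\gamma}\,t$. Since $\|Ah\|_2\ge\|Ac\|_2$ by (6), the claim follows. □

The function $F$ depends only on the absolute values of the entries. It is nonnegative, positively homogeneous, and concave on the nonnegative orthant. Increasing one $|z_i|$ by $a\ge0$ increases $F$ by an amount in $[0,a]$. Thus $F$ is monotone in each $|z_i|$, and
$$|F(z)-F(z')|\le\|z-z'\|_1. \tag{10}$$
Monotonicity and concavity were used for exact recovery in [6]. The next lemma quantifies what is gained by subtracting the $\ell_2$-norm.

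**Lemma 4** *Suppose that $F(x+h)\le F(x)$ and $\|c\|_1=Lt$ with $L\ge2s$. With $\omega=1-\alpha/(2\sqrt s)$,*
$$\|u\|_1+2\sigma\ge\omega(L-2s)t+\alpha\min\Big\{t,\ \frac{V}{2\sqrt s\,t}\Big\}. \tag{11}$$

**Proof:** By homogeneity, take $t=1$. By (10),
$$F(x_S+c)-F(x_S)\le\|u\|_1+2\sigma.$$
Define $v_i=(|x_i|-1)_+$ on $S$ and $v_i=0$ on $T$, and put $r=\|v\|_2$ and $b=\|c_T\|_2$. For $i\in S$ we have $|x_i+c_i|\ge v_i$ and $|x_i|\le v_i+1$. Monotonicity and $\|v\|_1\ge r$ give
$$\|u\|_1+2\sigma\ge F(v+c_T)-F(v+\mathbf 1_S)\ge\|c_T\|_1-s+\alpha\Big(\sqrt{r^2+2r+s}-\sqrt{r^2+b^2}\Big).$$

The last bracket is at least $d:=\min\{1,\sqrt s-b\}$. If $b\ge\sqrt s$, this follows from $\sqrt{r^2+b^2}\le\sqrt{r^2+s}+b-\sqrt s$. If $b<\sqrt s$, it follows from
$$\big(\sqrt{r^2+b^2}+d\big)^2\le r^2+2dr+(b+d)^2\le r^2+2r+s.$$

Put $a=s-\|c_S\|_1\ge0$, so that $\|c_T\|_1-s=L-2s+a$. The indices in $S$ contribute at most $a$ to $V$. Hence
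$$b^2\le\|c_T\|_1-V+a=s+(L-2s)+2a-V.$$
Since $\sqrt s-b\ge(s-b^2)/(2\sqrt s)$, we obtain
$$d\ge\min\Big\{1,\frac V{2\sqrt s}\Big\}-\frac{L-2s+2a}{2\sqrt s}.$$
Substitute this in $\|u\|_1+2\sigma\ge L-2s+a+\alpha d$ and discard the nonnegative term $a(1-\alpha/\sqrt s)$. □

## 3 Main result

We begin with an upper bound that holds on the whole range (4).

**Theorem 1** *Assume (4) and $\|y-Ax\|_2\le\epsilon$. Then (1) has a minimizer, and every feasible $\bar x$ with $F(\bar x)\le F(x)$ satisfies*
$$\|\bar x-x\|_2\le\frac{6}{\sqrt{\gamma\Gamma}}\,\epsilon+\frac{23\sqrt\mu}{\Gamma}\,\|x_{-\max(s)}\|_1. \tag{12}$$
*In particular, (12) holds for every minimizer.*

**Proof:** Put $h=\bar x-x$ and $\eta=\|Ah\|_2\le2\epsilon$. Note that $\mu\le1/3$, $\omega\ge0.64$ and $2s\mu=\delta+\mu$.

*Case 1: $\Gamma=\gamma$.* Take $L=2s+\gamma/(2\mu)$. Then $\gamma_L=\gamma/2$ and $\mu L\le4/3$. At any level $t$ with $\|c\|_1=Lt$, inequalities (5) and (11) give
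$$\eta^2\ge\frac{\omega\gamma^2}{\mu}t^2-4\gamma\sigma t,\qquad\text{so}\qquad t\le t_*:=\sqrt{\frac\mu\omega}\,\frac\eta\gamma+\frac{4\mu\sigma}{\omega\gamma}.$$
Since $\|c\|_1/t$ is continuous and tends to $0$, we have $\|c\|_1\le Lt$ for every $t>t_*$. Apply (8) and let $t\downarrow t_*$:
$$\|h\|_2\le\Big(\frac2\gamma+\frac{(\mu L)^2}{\omega\gamma^2}\Big)^{1/2}\eta+\frac{4\mu L}{\omega}\,\frac{\sqrt\mu\,\sigma}{\gamma}\le\frac{5\epsilon+9\sqrt\mu\,\sigma}{\gamma}. \tag{13}$$
This proves (12) in this case. The derivation of (13) is valid whatever the value of $\Gamma$.

*Case 2: $\Gamma=\alpha\sqrt\gamma/s$.* Here $\Gamma\le1/2$. If $h$ is $2s$-sparse, Lemma 1 suffices. Otherwise choose $t>0$ with $\|c\|_1=2st$. We claim that
$$t\le\frac{2^{1/4}\eta}{\sqrt{s\gamma\Gamma}}+\frac{8\sqrt2\,\sigma}{s\Gamma}. \tag{14}$$
This is immediate if $\eta\ge\sqrt{2s\gamma}\,t/2$. If not, Lemma 3 gives $V/t\ge\sqrt{2s\gamma}\,t/4$. Lemma 4 then gives
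$$\|u\|_1+2\sigma\ge\frac{\alpha\sqrt{2\gamma}}8\,t=\frac{\sqrt2\,s\Gamma}{8}\,t.$$
By (5), $\eta^2\ge s\gamma\Gamma t^2/\sqrt2-8\gamma\sigma t$, which implies (14).

From (8), (14) and $2s\sqrt\mu\le\sqrt{8s/3}$ we get
$$\|h\|_2\le\frac\eta{\sqrt\gamma}+2s\sqrt\mu\,t\le\Big(\frac1{\sqrt2}+2^{1/4}\sqrt{\frac83}\Big)\frac{\eta}{\sqrt{\gamma\Gamma}}+\frac{16\sqrt2\,\sqrt\mu\,\sigma}\Gamma.$$
This implies (12).

Finally, the feasible points with $F(z)\le F(x)$ form a nonempty closed set, which is bounded by (12). So a minimizer exists. □

For small coherence, the optimality conditions of (1) reduce the noise coefficient to $2/\sqrt\gamma$. Theorem 3 will show that this value cannot be lowered.

**Theorem 2** *Put $\nu=1-\alpha/\sqrt s$. Assume (4), $\|y-Ax\|_2\le\epsilon$ and*
$$6s\mu\le\nu^2. \tag{15}$$
*Then every minimizer $\bar x$ of (1) satisfies*
$$\|\bar x-x\|_2\le\frac{2}{\sqrt\gamma}\,\epsilon+\frac{22\sqrt\mu}{\nu}\,\|x_{-\max(s)}\|_1. \tag{16}$$

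**Proof:** Keep the notation $h,\eta$. By (15), $\delta\le\nu^2/3\le1/3$. If $\eta=0$, apply (13) to the data $Ax$ with $\epsilon=0$. If $h$ is $2s$-sparse, apply Lemma 1. In the remaining case, choose $t>0$ with $\|c\|_1=2st$ and put $Z=2s\sqrt\mu\,t$. By (8),
$$\gamma(\|h\|_2^2-Z^2)\le\eta^2. \tag{17}$$
If $\nu st\le11\sigma$, then $Z\le22\sqrt\mu\,\sigma/\nu$ and (16) follows. Assume from now on that $\nu st>11\sigma$.

*Case 1: $\bar x_T$ has fewer than $s$ nonzero entries.* The set $S\cup\operatorname{supp}\bar x$ has at most $2s$ elements, and $c$ has $\ell_1$-norm at most $\sigma$ outside it. Hence
$$\|c\|_2^2\ge\frac{(2st-\sigma)^2}{2s}\ge2st^2-2t\sigma\ge st^2.$$
In particular $t\le\|h\|_2/\sqrt s$. By (6) and (7),
$$\gamma\|h\|_2^2\le\eta^2+2s\mu(2st^2-\|c\|_2^2)\le4\epsilon^2+4\mu\sqrt s\,\sigma\|h\|_2.$$
Therefore $\|h\|_2\le2\epsilon/\sqrt\gamma+4\mu\sqrt s\,\sigma/\gamma\le2\epsilon/\sqrt\gamma+3\sqrt\mu\,\sigma$.

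*Case 2: there is $J\subset T\cap\operatorname{supp}\bar x$ with $|J|=s$.* We linearize the $\ell_2$-norm, as in [10]. The convex function $\|z\|_1-\alpha\langle\bar x,z\rangle/\|\bar x\|_2$ majorizes $F$ and equals $F$ at $\bar x$. So $\bar x$ minimizes it on the feasible set. Since $\eta>0$, the point $(x+\bar x)/2$ is strictly feasible.

Put $r=y-A\bar x$. The Karush–Kuhn–Tucker conditions give a vector
$$g\in\partial\|\cdot\|_1(\bar x)-\alpha\bar x/\|\bar x\|_2$$
that is a nonnegative multiple of $A^\top r$. It satisfies $\|g\|_\infty\le1$ and $\|g_J\|_2\ge\sqrt s-\alpha=\nu\sqrt s>0$. The multiplier is therefore positive, so $\|r\|_2=\epsilon$ and $A^\top r=\lambda g$ with $\lambda>0$.

By Lemma 1, $\lambda^2(\|g_S\|_2^2+\|g_J\|_2^2)\le(1+\delta)\epsilon^2$. Since $\|g_J\|_2\ge\nu\|g_S\|_2$ and $\delta\le\nu^2/(2+\nu^2)$,
$$\lambda^2\|g_S\|_2^2\le\frac{1+\delta}{1+\nu^2}\,\epsilon^2\le\gamma\epsilon^2. \tag{18}$$

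Next, $\|c_T\|_1\ge st$ and $\|c_T\|_2^2\le t\|c_T\|_1$ give $F(c_T)\ge\nu st$. By (10) and monotonicity,
$$\langle g_T,h_T\rangle\ge F(\bar x_T)-\sigma\ge F(c_T)-2\sigma\ge\tfrac9{11}\nu st\ge\sqrt s\,Z\ge\|g_S\|_2Z.$$
The fourth inequality uses (15) and $9/11>\sqrt{2/3}$.

Feasibility of $x$ means $\|r+Ah\|_2\le\|r\|_2$. Thus
$$0<\eta^2\le-2\lambda\langle g,h\rangle\le2\lambda\|g_S\|_2(\|h\|_2-Z).$$
So $\|h\|_2>Z$. Combining this inequality with (17) and (18), and dividing by $\|h\|_2-Z$, gives $\|h\|_2+Z\le2\epsilon/\sqrt\gamma$. □

**Remark 1** Let $\alpha=1$ and $\delta=\mu_1(2s-1)>0$. Condition (3) implies
$$\delta<\frac{1-R^2}{1+R^2}=\frac{s-(2+2\sqrt2)\sqrt s}{3s-(2\sqrt2-2)\sqrt s+2}<\frac13\Big(1-\frac2{\sqrt s}\Big)\le\frac13\Big(1-\frac1{2s}\Big)\nu^2,$$
and hence (15). The two coefficients in [9, Theorem 1] are at least
$$\frac{4+2\sqrt2}{(2-\sqrt2)\sqrt\gamma}>\frac{11}{\sqrt\gamma}\qquad\text{and}\qquad\frac{4\sqrt2}{(2-\sqrt2)\sqrt s}>\frac{9.6}{\sqrt s},$$
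and they diverge at the boundary of (3). Those in (16) are $2/\sqrt\gamma$ and at most $22/\sqrt{6s}<9/\sqrt s$.

The hypothesis of [9, Theorem 2] is
$$\mu_1(s+a-1)+\frac{\sqrt s+1}{\sqrt b-1}\,\mu_1(s+a+b-1)\le1$$
for positive integers with $2a\le b\le4a$. It also implies $\delta<1$. This is clear if $a\ge s$. If $a<s$, the fraction exceeds $1/2$, and it exceeds $1$ when $b<s$. Since $\mu_1(s)>\delta/2$, both terms on the left exceed $\delta/2$.

The lower bounds need a family of test matrices. From here on, $S=[s]$.

**Lemma 5** *Let $\gamma\le1/4$. There are $n\in(2s,4s]$, $\theta\in(0,4\gamma/\Gamma]$ and $B\in\mathbb R^{(n-1)\times n}$ with unit columns such that:*

1. *$B$ has $\mu_1(2s-1)\le1-2\gamma$;*
2. *all eigenvalues of $BB^\top$ are at least $\theta/4$, and $\|B\mathbf 1_S\|_2^2\le s\theta$;*
3. *$\ker B$ is spanned by a vector $k\ge0$ with $k_S=\mathbf 1_S$ and $F(k_T)-F(\mathbf 1_S)\le12s\Gamma$.*

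**Proof:** If $\gamma\ge1/(4s)$, then $\Gamma\le2\gamma$. Take $\theta=1$ and the simplex matrix of size $n=\lceil1+(2s-1)/(1-2\gamma)\rceil$. Properties 1 and 2 are immediate, and
$$F(k_T)-F(\mathbf 1_S)\le n-2s\le8s\gamma+1\le12s\gamma.$$

Now let $\gamma<1/(4s)$. Put
$$q=\min\Big\{\frac1{2s},\frac{\gamma}{s\Gamma}\Big\},\qquad p=\frac{1-2\gamma-sq}{s-1},\qquad\theta=2\gamma+2sq.$$
Since $q\ge\min\{1/(2s),\sqrt\gamma\}$ and $\gamma\le\Gamma\le1$, we have
$$p\ge q,\qquad sq^2\ge\gamma,\qquad q\ge\frac\gamma{2s\Gamma},\qquad\theta\le\min\Big\{\frac54,\frac{4\gamma}\Gamma\Big\}.$$

Let $S'=[2s]\setminus S$. Let $G$ be the $2s\times2s$ matrix with unit diagonal, off-diagonal entries $-p$ within $S$ and within $S'$, and entries $-q$ between them. Its eigenvalues are $2\gamma$ on $f_+=\mathbf 1_S+\mathbf 1_{S'}$, $\theta$ on $f_-=\mathbf 1_S-\mathbf 1_{S'}$, and $1+p$ on their orthogonal complement.

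On the segment $\{X,Y\ge0:\ 2\gamma X+\theta Y=q\}$, the quantity $4s\gamma X^2+2s\theta Y^2$ has endpoint values $2sq^2/\theta\le1/4$ and $sq^2/\gamma\ge1$. Choose a point where it equals $1$. There,
$$Y\le\frac q\theta\le\frac1{2s},\qquad4s\gamma X^2\ge\frac34,\qquad X\ge\frac{\sqrt3}2>Y. \tag{19}$$
Put $w=Xf_++Yf_-$, $d=-G^{1/2}w$ and $B=(G^{1/2},\,d)$. All $n=2s+1$ columns are unit vectors.

The inner products of $d$ with the other columns are $-(2\gamma X\pm\theta Y)$, of absolute value at most $q$. Hence $\mu_1(2s-1)=(s-1)p+sq=1-2\gamma$, which is property 1.

On the span of $f_+$ and $f_-$, the matrix $BB^\top=G+dd^\top$ has trace $2\gamma+\theta+1\le5/2$ and determinant at least $\theta\cdot4s\gamma X^2\ge3\theta/4$. Both eigenvalues there are thus at least $\theta/4$. The others equal $1+p$. Also $\|B\mathbf 1_S\|_2^2=s(2\gamma+sq)\le s\theta$. This is property 2.

The kernel is spanned by $k=(w,1)/(X+Y)\ge0$. Applying (10) to the last coordinate gives
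$$(X+Y)\big(F(k_T)-F(\mathbf 1_S)\big)\le1-2Y(s-\alpha\sqrt s)\le1-2sY+\frac\alpha{\sqrt s}.$$
By the equation of the segment and (19),
$$1-2sY=\frac{2\gamma(1+2sX)}\theta\le\frac{4\gamma X}q\le8s\Gamma X,\qquad\frac\alpha{\sqrt s}\le4\alpha\sqrt{\frac\gamma3}\,X\le4s\Gamma X.$$
This proves property 3. □

Fix $s,\delta,\alpha$. Consider all matrices with $m<n$ that satisfy (4), all $x,y$ with $\|y-Ax\|_2\le\epsilon$, and all minimizers $\bar x$ of (1). Define
$$C_1^*=\sup_{\sigma=0,\ \epsilon>0}\frac{\|\bar x-x\|_2}{\epsilon},\qquad C_2^*=\sup_{\epsilon=0,\ \sigma>0}\frac{\|\bar x-x\|_2}{\sigma}.$$
Any bound (2) valid under (4) has $C_1\ge C_1^*$ and $C_2\ge C_2^*$.

**Theorem 3** *There is an absolute constant $c_0>0$ such that, for all $s\ge2$, $\delta\in(0,1)$ and $\alpha\in[0,1]$,*
$$C_1^*\ge\frac2{\sqrt\gamma},\qquad C_1^*\ge\frac{c_0}{\sqrt{\gamma\Gamma}},\qquad C_2^*\ge\frac{\sqrt\mu}{13\Gamma}.$$

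**Proof:** The first two examples use square matrices. To obtain $m<n$ and $n\ge2s$, take the direct sum with a large simplex matrix and pad $x$ and $y$ with zeros. By monotonicity of $F$, a minimizer padded with zeros remains a minimizer.

*First inequality.* Take two unit columns in $\mathbb R^2$ with inner product $-\delta$. Let $x=(5,5)$, $y=A(4,4)^\top$ and $\epsilon=\sqrt{2\gamma}$. A feasible point $z=(4+a+b,\,4+a-b)$ has $a^2+b^2\le1$, so $b^2\le2(1+a)$. Thus
$$F(z)\ge(2-\alpha\sqrt2)(4+a)-\frac{\sqrt2}6b^2\ge F(3,3)+\Big(2-\frac{4\sqrt2}3\Big)(1+a)\ge F(3,3).$$
The feasible point $(3,3)$ is therefore a minimizer. Its error is $2\sqrt2=2\epsilon/\sqrt\gamma$.

*Second inequality.* Since $\gamma\ge\Gamma^2$, the first inequality suffices when $\Gamma>10^{-5}$. Let $\Gamma\le10^{-5}$, and take $B,k,\theta$ from Lemma 5. Put
$$x=\mathbf 1_S,\qquad\beta=96\Gamma,\qquad z=-(1-\beta)k_T,\qquad\epsilon=\beta\sqrt{s\theta},\qquad\tau=\frac\epsilon{\|z-x\|_1},$$
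$$A=\begin{pmatrix}\sqrt{1-\tau^2}\,B\\ \tau\mathbf 1^\top\end{pmatrix},\qquad y=Ax-\epsilon e_n,$$
where $e_n$ is the last coordinate vector. We have $\epsilon\le192\sqrt{s\gamma\Gamma}$ and $\tau\le\epsilon/s$, so $2s\tau^2\le\gamma$. Hence $A$ has unit columns and $\mu_1(2s-1)\le1-2\gamma+2s\tau^2\le\delta$.

Since $z-x\le0$, the last coordinate of $Az-y$ vanishes. Also $B(z-x)=-\beta B\mathbf 1_S$ has norm at most $\epsilon$. So $z$ is feasible. Using $F(x)=s-\alpha\sqrt s\ge s/4$, we get
$$F(z)\le(1-\beta)(F(x)+12s\Gamma)\le F(x)-12s\Gamma.$$

Let $x+h$ be any minimizer, and write $h=\lambda k+v$ with $v\perp k$. Theorem 1, applied to $B$ with no noise and no tail, gives $F(x+\lambda k)\ge F(x)$. By (10) and Lemma 5,
$$12s\Gamma\le\|v\|_1\le2\sqrt s\,\|v\|_2\le4\sqrt{s/\theta}\,\|Bh\|_2.$$
That is, $\|Bh\|_2\ge\epsilon/32$. Feasibility of $x+h$ means $\|Ah+\epsilon e_n\|_2\le\epsilon$, so
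$$\frac{\epsilon^2}{2048}\le\|Ah\|_2^2\le-2\epsilon\tau\sum_ih_i\le\frac{4\epsilon^2}{\sqrt s}\|h\|_2.$$
Therefore $\|h\|_2\ge\sqrt s/8192\ge\epsilon/(8192\cdot192\sqrt{\gamma\Gamma})$.

*Third inequality.* Let $B\in\mathbb R^{(n-1)\times n}$ have unit columns and $\mu_1(2s-1)<\delta$. Suppose its kernel is spanned by $k\ge0$ with $k_S=\mathbf 1_S$. We show that
$$C_2^*\ge\|k\|_2/\sigma_0\qquad\text{whenever }\sigma_0>\max\{0,\ F(k_T)-F(\mathbf 1_S)\}. \tag{20}$$
Let $B'$ be a simplex matrix of size $M$. For $\tau>0$ put $\tau'=\tau\|k\|_1/\sigma_0$ and
$$A=\begin{pmatrix}\sqrt{1-\tau^2}\,B&0\\0&\sqrt{1-\tau'^2}\,B'\\ \tau\mathbf 1^\top&-\tau'\mathbf 1^\top\end{pmatrix},\qquad x=\Big(\mathbf 1_S,\ \frac{\sigma_0}M\mathbf 1\Big),\qquad k'=\Big(k,\ \frac{\sigma_0}M\mathbf 1\Big).$$
For large $M$ and small $\tau$, the matrix $A$ satisfies (4), and its kernel is spanned by $k'$. For large $M$ we also have $\sigma=\sigma_0$ and $F(x)>F(k_T)$, because $F(x)\to F(\mathbf 1_S)+\sigma_0$.

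With $\epsilon=0$, the feasible points are $x-\lambda k'$, and $\lambda=1$ gives the value $F(k_T)$. For $\lambda\le0$ the value is at least $F(x)$, by monotonicity. For $0<\lambda<1$ it is at least $(1-\lambda)F(x)+\lambda F(k_T)$, by concavity. So every minimizer has $\lambda\ge1$, which proves (20).

If $\gamma\le1/4$, use Lemma 5 with $\sigma_0=13s\Gamma$. Since $\|k\|_2\ge\sqrt s$ and $\mu\le1/s$, the claim follows. If $\gamma>1/4$, use the simplex matrix of size $n=\lfloor1/\mu\rfloor+2\le2/\mu$ with $\sigma_0=n$. Then $C_2^*\ge\sqrt{\mu/2}\ge\sqrt\mu/(13\Gamma)$. □

Theorems 1, 2 and 3 together determine the best coefficients.

**Theorem 4** *Let $s\ge2$ and $\delta\in(0,1)$. For $\ell_1-\ell_2$-minimization,*
$$C_1^*\asymp\min\Big\{\frac1\gamma,\ \frac{\sqrt s}{\gamma^{3/4}}\Big\},\qquad C_2^*\asymp\sqrt\delta\,\min\Big\{\frac1{\sqrt s\,\gamma},\ \sqrt{\frac s\gamma}\Big\},$$
*and (12) attains both orders simultaneously. If $\delta\le\frac13(1-\frac1{2s})(1-\frac1{\sqrt s})^2$, then $C_1^*=2/\sqrt{1-\delta}$. For $\ell_1$-minimization, $C_1^*\asymp1/\gamma$ and $C_2^*\asymp\sqrt\delta/(\sqrt s\,\gamma)$.*

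**Remark 2** For fixed $s$ and $\gamma\to0$, no recovery method has a tail exponent below $1/2$. We use the standard two-point argument (compare [2]). Let $\gamma<1/(4s)$, take $B$ from Lemma 5, and suppose a decoder for $B$ satisfies (2) with $\epsilon=0$. On the data $B\mathbf 1_S=B(-k_T)$ it must return $\mathbf 1_S$. The signal $-k_T$ is at distance at least $\sqrt s$ from this output, and by (19) its tail is at most $1/X\le4\sqrt{s\gamma/3}$. Hence $C_2\ge\sqrt3/(4\sqrt\gamma)$.

## 4 Conclusion

For $s\ge2$ and $\mu_1(2s-1)\le\delta<1$, we have found both coefficients in the error bound for $\ell_1-\ell_2$-minimization up to absolute factors, and the noise coefficient exactly under (15). For fixed $s$ and $\delta\to1$, subtracting the $\ell_2$-norm lowers the worst-case growth from $(1-\delta)^{-1}$ to $(1-\delta)^{-3/4}$ for the noise and to $(1-\delta)^{-1/2}$ for the tail. We have not determined the exact tail coefficient, or the exact noise coefficient outside (15).
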